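\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Age of Information in Correlated Systems: One Waiting Slot Is Asymptotically Within a Factor of Two, and Doing Better Can Take Exponentially Many}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much storage a server needs to minimize the Age of Information (AoI) when a packet can carry information about several processes. In our model, $N$ Poisson sensors monitor $M$ processes through one preemptive exponential server of rate $\mu$, and packets cannot be merged. For every correlation matrix and every causal policy with an unlimited buffer, we construct a static random-priority rule with one waiting slot. A process with average AoI $\Delta$ under the given policy has average AoI at most $2\Delta+10\sqrt{\Delta/\mu}$ under this rule. We then show that no subexponential buffer improves the factor two in the worst case. For every $\epsilon\in(0,1)$, there are $\gamma>0$ and arbitrarily large systems in which every causal policy with at most $e^{\gamma M}$ slots has a sum AoI at least $2-\epsilon$ times the optimum. These systems have exponentially many sensors and an exponentially large load. A second family, whose load depends only on $\epsilon$, needs more than $\gamma N$ slots. Both families have binary correlation matrices, for which $\min\{N,2^M\}$ slots always suffice to attain the optimum. Hence, up to an additive constant per process, the worst-case price of a finite buffer is exactly two for every buffer size of at least one. With no buffer, the price is between $2$ and $8/3$.
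\end{abstract}

\section{Introduction}

A monitor that acts on sensor data needs that data to be recent, and the Age of Information (AoI) is the standard measure of this requirement \cite{survey}. One of the main design lessons of the AoI literature is that storage is worth little. For a single source and an exponential server, it is optimal to let every new packet preempt the one in service \cite{bedewy}. For several sources that each report their own process, it is enough to keep the newest packet of each source \cite{kadota19}. Comparisons of specific disciplines also find that buffers help only mildly, or even hurt \cite{kesidis,hsu,maatouk}. Much recent work therefore concentrates on when to preempt \cite{dogan,li,multi}.

In many networks, however, sensors overlap and one packet reports on several processes \cite{kalor,tripathi,erbayat24}. Erbayat, Maatouk, Zou and Subramaniam \cite{erbayat25} studied preemption in such correlated systems. They derived the AoI of a bufferless server with sensor-dependent preemption probabilities and optimized these probabilities. They justify the absence of a buffer by the single-source theory and by numerical evidence from \cite{erbayat24}, and they note that this theory need not carry over. It has remained unknown how much a designer gives up by relying on preemption instead of storage.

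The closest guarantees cover only one of random arrivals and correlation. When updates can be generated at will, randomized scheduling is within a factor of two of optimal, both without correlation \cite{kadota18} and with it \cite{tripathi}; see also \cite{cohen} for probe scheduling. With random arrivals, no correlation and one slot per source, guarantees of $4$ \cite{kadota19} and $3$ \cite{saurav} are known, in slotted and non-preemptive models, respectively. For Poisson arrivals and exponential service, \cite{sauravvaze} obtains $6$ against preemptive policies that know the arrival times in advance. None of these works gives a lower bound on the storage that a good policy needs.

This paper determines the worst-case value of a buffer in the model of \cite{erbayat25}, which has Poisson arrivals and exponential service. Our contributions are the following.

\begin{itemize}
\item We show that one shared waiting slot and static random priorities match any causal policy with an unlimited buffer, process by process, within a factor of two plus a lower-order term (Theorem~\ref{thm:upper}). For the sum AoI, the priorities come from a convex program.

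\item We show that beating the factor two by any fixed margin can require a number of slots exponential in $M$, or linear in $N$ (Theorem~\ref{thm:lower}). This holds for all causal policies, including those that know every age and have unlimited computing power. If each packet reports a single known process, $M$ slots attain the optimum, so the exponential requirement is caused by correlation.

\item We conclude that the asymptotic worst-case price of a buffer equals two at every finite size of at least one (Corollary~\ref{cor:price}). For the bufferless server, we place it in $[2,8/3]$.
\end{itemize}

The lower bound rests on a new use for a buffer. Among many stored packets, a few happen to have complementary contents, and sending those together wastes no service on overlaps. Such coincidences cannot be predicted, so a server with a small buffer discards the first pieces before the others arrive. To exploit this, we borrow the partition systems of Lund and Yannakakis \cite{lund} and Feige \cite{feige}. The factor two between an exact partition and a random cover appears in the work of Feige, Lov\'asz and Tetali on min sum set cover \cite{flt}. Those papers prove computational hardness, whereas our bound concerns storage and is unconditional.

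\section{System Model}\label{sec:model}

We use the traffic model of \cite{erbayat25}. Sensor $i\in\{1,\dots,N\}$ generates packets as a Poisson process of rate $\lambda_i>0$, independently of the other sensors. We write $\lambda(S)=\sum_{i\in S}\lambda_i$, use the same notation for other vectors, and let $\lambda_C=\sum_i\lambda_i$. A packet of sensor $i$ is \emph{informative} for process $j\in\{1,\dots,M\}$ with probability $c_{ij}$. Contents are independent across packets, and may be arbitrarily dependent within a packet. We call $\mathbf{C}=(c_{ij})$ \emph{binary} if all of its entries are $0$ or $1$. In that case the source of a packet determines its content.

Service times are exponential with rate $\mu$. Equivalently, an independent Poisson clock \emph{ticks} at rate $\mu$, and the packet in service at a tick, if any, is delivered. The server has $B$ waiting slots, so it holds at most $B+1$ packets. The case $B=0$ is that of \cite{erbayat25}. Packets cannot be split or merged, and a dropped packet is lost.

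A \emph{causal policy} may admit, drop, preempt and resume packets, and may idle. It can use its own randomness and the whole past, namely the ticks, the times and sources of all arrivals, and the contents of delivered packets. In particular, it knows all current ages.\footnote{A server that can read a packet before sending it is covered by splitting each sensor into one sensor per possible content.}

Let $\Delta_j(t)$ be $t$ minus the generation time of the newest delivered packet that is informative for $j$, with $\Delta_j(t)=t$ before the first such delivery. The average AoI under a policy $\pi$ is
\begin{equation}
\Delta_j^\pi=\limsup_{T\to\infty}\frac1T\int_0^T\E[\Delta_j(t)]\,dt .
\end{equation}
Since ages can drop only at ticks, $\Delta_j^\pi\ge1/\mu$. We let $\Delta_B^*$ be the infimum of $\sum_j\Delta_j^\pi$ over causal policies with $B$ waiting slots, where $B=\infty$ is allowed. Every process is assumed to be observed by some sensor, so $\Delta^*_B<\infty$.

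By rescaling time, we take $\mu=1$ in all lemmas and proofs. Theorems are stated for general $\mu$.

\section{Age of Information Analysis}\label{sec:analysis}

We start with a lower bound that holds for every buffer size. It accounts both for the limited service rate and for the randomness of the arrivals.

\begin{Lemma}\label{lem:lb}
For every causal policy $\pi$, there is a vector $x$ with $0\le x_i\le\lambda_i$ and $\sum_ix_i\le1$ such that, for all $j$,
\begin{equation}\label{eq:lb}
\Delta_j^\pi\ \ge\ \underline\Delta_j(x):=\int_0^1\frac{ds}{\sum_ic_{ij}\min\{\lambda_i,x_i/s\}} .
\end{equation}
\end{Lemma}
\begin{proof}
The vector $x$ consists of the delivery rates of $\pi$. We compare the growth of a truncated age with its drops, and charge each drop to the age seen by the packet on arrival. See Appendix~\ref{app:lb}.
\end{proof}

Next, we define our policies. A \emph{rank policy} is a partition of $[0,\lambda_C]$ into sets $R_1,\dots,R_N$, where $R_i$ is a finite union of intervals of total length $\lambda_i$. Each packet of sensor $i$ draws a rank uniformly from $R_i$. The server keeps the $B+1$ packets of smallest rank and serves the smallest one. This is a form of probabilistic preemption that uses no ages, clocks or feedback.

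For $B=1$, the packets of rank at most $v$ form an M/M/1/2 queue with arrival rate $v$. Its throughput is
\begin{equation}
g(v)=\frac{v+v^2}{1+v+v^2}.
\end{equation}
For $B=0$, the corresponding throughput is $g_0(v)=v/(1+v)$. Both functions are increasing and concave. The next lemma gives conditions under which a rank policy supplies prescribed rates $z_i$. They are polymatroid conditions of the kind in Border's theorem \cite{border}, and the proof is the sliding-interval argument familiar from preemptive scheduling \cite{gonzalez}.

\begin{Lemma}\label{lem:ranks}
Let $H$ be a concave, nondecreasing, Lipschitz function on $[0,\lambda_C]$ with $H(0)=0$. If $z\ge0$ and $z(S)\le H(\lambda(S))$ for every set $S$ of sensors, then there is a rank policy with $\int_{R_i}H'(v)\,dv\ge z_i$ for all $i$.
\end{Lemma}
\begin{proof}
See Appendix~\ref{app:ranks}.
\end{proof}

With a waiting slot, successive deliveries are dependent. The following bound shows that this dependence costs only a lower-order term, uniformly over all systems.

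\begin{Lemma}\label{lem:age}
Under a rank policy with $B=1$, let $y=\sum_ic_{ij}\int_{R_i}g'(v)\,dv$. Then
\begin{equation}\label{eq:age}
\Delta_j\le\frac1y+\frac{16}5\sqrt{\frac2y}+\frac{17}5 .
\end{equation}
Under a rank policy with $B=0$, we have $\Delta_j\le1+1/y_0$, where $y_0=\sum_ic_{ij}\int_{R_i}g_0'(v)\,dv$.
\end{Lemma}
\begin{proof}
We solve the Poisson equation of the Markov chain formed by the packet left behind at each tick. See Appendix~\ref{app:age}.
\end{proof}

\section{Average Age Optimization}\label{sec:opt}

An unrestricted policy can keep the server always busy, while one waiting slot leads to idle time. However, idle time is significant only when arrivals are scarce, and then no policy can space its updates evenly. The following lemma shows that these two effects offset each other, for all correlation matrices at once.

\begin{Lemma}\label{lem:key}
Let $0\le x_i\le\lambda_i$ and $\sum_ix_i\le1$. There is a vector $z\ge0$ such that
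\begin{align}
z(S)&\le g(\lambda(S))&&\text{for all }S,\label{eq:feas}\\
\frac1{\sum_ic_{ij}z_i}&\le2\,\underline\Delta_j(x)&&\text{for all }j.\label{eq:cs}
\end{align}
\end{Lemma}
\begin{proof}
We linearize $1/\underline\Delta_j(x)$, as a function of the $j$-th column of $\mathbf C$, at the all-ones column. See Appendix~\ref{app:key}.
\end{proof}

\begin{Theorem}\label{thm:upper}
For every system and every causal policy $\pi$ with an unlimited buffer, there is a rank policy with one waiting slot such that
\begin{equation}\label{eq:main}
\Delta_j\le2\Delta_j^\pi+10\sqrt{\Delta_j^\pi/\mu}\qquad\text{for all }j .
\end{equation}
There is also a rank policy with no waiting slot such that $\Delta_j\le\frac83\Delta_j^\pi+1/\mu$ for all $j$.
\end{Theorem}
\begin{proof}
Take $x$ from Lemma~\ref{lem:lb} and $z$ from Lemma~\ref{lem:key}, and apply Lemma~\ref{lem:ranks} with $H=g$. In Lemma~\ref{lem:age}, we then have $1/y\le2\Delta_j^\pi$. Hence $\Delta_j\le2\Delta_j^\pi+\frac{32}5\sqrt{\Delta_j^\pi}+\frac{17}5$, and $\Delta_j^\pi\ge1$ gives \eqref{eq:main}.

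For $B=0$, note that $g(v)/g_0(v)=(1+v)^2/(1+v+v^2)\le4/3$. So Lemma~\ref{lem:ranks} applies to $\frac34z$ with $H=g_0$, which gives $1/y_0\le\frac83\Delta_j^\pi$.
\end{proof}

To optimize the sum AoI, we do not need to know $\pi$. With $\mu=1$, consider the convex program
\begin{equation}\label{eq:cp}
\min_{z\ge0}\ \sum_{j=1}^M\frac1{\sum_ic_{ij}z_i}\quad\text{subject to \eqref{eq:feas}}.
\end{equation}
By Lemmas~\ref{lem:lb} and~\ref{lem:key}, its value is at most $2\Delta_\infty^*$. By Lemmas~\ref{lem:ranks} and~\ref{lem:age} and the Cauchy--Schwarz inequality, its solution yields a rank policy with sum AoI at most $2\Delta_\infty^*+10\sqrt{M\Delta_\infty^*}$.

The constraints \eqref{eq:feas} can be checked by one sort. Order the sensors by decreasing $z_i/\lambda_i$. Every point $(\lambda(S),z(S))$ lies on or below the polygonal line through the points of the prefixes. Since $g$ is concave, only the $N$ prefixes need to be tested.

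One might expect the factor two to fall as the buffer grows. Our main result is that, in the worst case, it does not fall until the buffer is exponentially large.

\begin{Theorem}\label{thm:lower}
For every $\epsilon\in(0,1)$, there is $\gamma>0$ for which the following hold, with binary correlation matrices and equal arrival rates.
\begin{itemize}
\item[(a)] For infinitely many $M$, there is a system with $M$ processes in which
\[
\Delta_B^*\ge(2-\epsilon)\Delta_\infty^*\quad\text{for all }B\le e^{\gamma M}.
\]
Its number of sensors and its load $\lambda_C/\mu$ are exponential in $M$.
\item[(b)] For infinitely many $N$, there is a system with $N$ sensors, whose load depends only on $\epsilon$, in which
\[
\Delta_B^*\ge(2-\epsilon)\Delta_\infty^*\quad\text{for all }B\le\gamma N .
\]
Moreover, $\Delta_B^*\ge\gamma NM/\mu$ for these $B$.
\end{itemize}
\end{Theorem}
\begin{proof}
The processes are divided into groups. Each group is partitioned in many nearly independent ways, and each part has its own sensor. A large buffer regularly contains all the parts of some partition, so the group can be refreshed almost periodically without overlap. A small buffer rarely captures even two parts of the same partition. See Appendix~\ref{app:lower}.
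\end{proof}

Both thresholds have the right form, by the usual argument for keeping only the newest packet.

\begin{Proposition}\label{prop:enough}
If $\mathbf C$ is binary and has $r$ distinct rows, then $\Delta_B^*=\Delta_\infty^*$ for $B\ge r-1$. In particular, this holds for $B\ge\min\{N,2^M\}$, and for $B\ge M$ if each sensor observes one process.
\end{Proposition}
\begin{proof}
Given $\pi$, simulate it on the same arrivals and ticks. For each distinct row, store the newest packet with that content until it is delivered. Whenever $\pi$ serves a packet, serve the stored packet with the same content, or idle if it has already been delivered. At all times, each age is at most its value under $\pi$.
\end{proof}

Define the \emph{price} $\mathcal P(B)$ as the infimum of all $\alpha$ for which there is a constant $K$ such that $\Delta_B^*\le\alpha\Delta_\infty^*+KM/\mu$ in every system.

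\begin{Corollary}\label{cor:price}
$\mathcal P(B)=2$ for every finite $B\ge1$, and $2\le\mathcal P(0)\le8/3$.
\end{Corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}, because $10\sqrt{\Delta/\mu}\le\delta\Delta+25/(\delta\mu)$ for every $\delta>0$. The lower bounds follow from Theorem~\ref{thm:lower}(b), in which $\mu\Delta_B^*/M\to\infty$ as $N\to\infty$.
\end{proof}

\section{Numerical Results}

We illustrate the role of the waiting slot by evaluating the formulas above; no simulation is involved. Let $\mathbf C$ be the $M\times M$ identity matrix, $\mu=1$ and $\lambda_i=\rho/M$. Here $\underline\Delta_j(x)=\frac12(1/x_j+x_j/\lambda_j^2)$, which is convex and decreasing in $x_j\le\lambda_j$. Thus every policy has mean AoI per process at least $M/\rho$ if $\rho\le1$, and at least $M(1+\rho^{-2})/2$ if $\rho\ge1$.

Full preemption without a buffer gives $M(1+1/\rho)$ \cite{erbayat25}. With one slot and ranks that serve all sensors at the same rate, the leading term of \eqref{eq:age} is $M/g(\rho)$. Table~\ref{tab} divides both values by the lower bound. The first ratio peaks at $1+\sqrt2$, when $\rho=1+\sqrt2$. The second stays below two and tends to two in heavy load.

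\begin{table}[h]
\centering
\caption{Ratio to the lower bound of Lemma~\ref{lem:lb} as $M\to\infty$.}\label{tab}
\begin{tabular}{lccccc}
\toprule
Load $\rho$ & 0.5 & 1 & 2 & 5 & 20\\
\midrule
Full preemption, $B=0$ & 1.500 & 2.000 & 2.400 & 2.308 & 2.095\\
Rank policy bound, $B=1$ & 1.167 & 1.500 & 1.867 & 1.987 & 2.000\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

We determined the asymptotic worst-case price of every finite, nonzero buffer in correlated systems with Poisson arrivals and exponential service. One waiting slot with static random priorities achieves a factor of two, and improving on it can take a buffer exponential in the number of processes. The lower bound is a worst-case statement about heavily loaded systems with many sensors, and particular systems may gain from a few more slots. We leave open whether age-aware preemption achieves the factor two with no waiting slot, and whether the lower-order term in \eqref{eq:main} can be removed.

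\appendices

\section{Proof of Lemma~\ref{lem:lb}}\label{app:lb}

Fix $T$ and $j$. Let $Tx_i(T)$ be the expected number of packets of sensor $i$ delivered by time $T$. Then $x_i(T)\le\lambda_i$ and $\sum_ix_i(T)\le1$. Define
\begin{align*}
G(a)&=\frac1T\int_0^T\Prob(\Delta_j(t)>a)\,dt,\\
F(s)&=\frac1T+\sum_ic_{ij}\min\{x_i(T),\lambda_is\}.
\end{align*}

For $a>0$, the truncated age $\min\{\Delta_j(t),a\}$ starts at $0$, never exceeds $a$, and grows at unit rate while $\Delta_j(t)<a$. Hence $T(1-G(a))$ is at most $a$ plus the expected sum of its drops in $[0,T]$.

Consider a packet generated at time $\tau$ and delivered at time $t$. Since $\Delta_j(t-)\le\Delta_j(\tau)+t-\tau$, the packet lowers $\Delta_j$ by at most $\Delta_j(\tau)$. It therefore lowers the truncated age by at most
\[
\min\{\Delta_j(\tau),a\}=\int_0^a\one\{\Delta_j(\tau)>b\}\,db .
\]
It does so only if it is informative. For a packet of sensor $i$, this has probability $c_{ij}$ given the history before its delivery.

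The expected number of packets of sensor $i$ that are delivered by $T$ and have $\Delta_j(\tau)>b$ is at most $Tx_i(T)$. It is also at most $T\lambda_iG(b)$, because the policy is causal and Poisson arrivals see time averages. It follows that
\[
G(a)\ \ge\ \Gamma(a):=1-\int_0^aF(G(b))\,db .
\]

As $F\ge1/T$, the function $\Gamma$ decreases from $1$ to $0$ on some interval $[0,a_0]$. As $F$ is positive and concave, $s/F(s)$ is nondecreasing. Therefore
\begin{align*}
\frac1T\int_0^T\E[\Delta_j(t)]\,dt
&\ge\int_0^{a_0}\frac{G(a)}{F(G(a))}\,F(G(a))\,da\\
&\ge\int_0^{a_0}\frac{\Gamma(a)}{F(\Gamma(a))}\,(-\Gamma'(a))\,da\\
&=\int_0^1\frac{s\,ds}{F(s)} .
\end{align*}
Let $T\to\infty$ along a sequence on which $x(T)$ converges to some $x$. This sequence does not depend on $j$, and Fatou's lemma gives \eqref{eq:lb}. \hfill$\square$

\section{Proof of Lemma~\ref{lem:ranks}}\label{app:ranks}

We use induction on $N$. Let $a$ be the largest point of $[0,\lambda_C-\lambda_N]$ with $H(a+\lambda_N)-H(a)\ge z_N$. Such a point exists because $a=0$ qualifies. Set $R_N=[a,a+\lambda_N]$, remove this interval, and close the gap. The remaining slopes are still nonincreasing. Let $\tilde H$ be their primitive.

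Let $S$ be a set of sensors that does not contain $N$. If $\lambda(S)\le a$, then $z(S)\le H(\lambda(S))=\tilde H(\lambda(S))$. Otherwise $a<\lambda_C-\lambda_N$, so $H(a+\lambda_N)-H(a)=z_N$ by continuity. In this case,
\[
z(S)\le H(\lambda(S)+\lambda_N)-z_N=\tilde H(\lambda(S)).
\]
The induction hypothesis now assigns the remaining ranks. \hfill$\square$

\section{Proof of Lemma~\ref{lem:age}}\label{app:age}

Let $T_j(s)$ be the time from $s$ until the first delivery of a packet that is informative for $j$ and was generated after $s$. The age $\Delta_j(t)$ is the length of the set $\{s\in[0,t]:s+T_j(s)>t\}$. Hence, under any policy,
\begin{equation}\label{eq:forward}
\int_0^T\Delta_j(t)\,dt\le\int_0^TT_j(s)\,ds .
\end{equation}
It thus suffices to bound $\E[T_j(s)]$.

\emph{The embedded chain.} Add fictitious uninformative packets with ranks above $\lambda_C$, so that arrivals have unit intensity in time and in rank on $(0,\infty)$. They never displace a real packet. Put $c(v)=c_{ij}$ for $v\in R_i$ and $c(v)=0$ for $v>\lambda_C$.

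Let $\alpha<\beta$ be the two smallest ranks that arrive between two consecutive ticks. These pairs are independent across tick intervals and have density
\[
\int_0^\infty t^2e^{-t\beta}e^{-t}\,dt=\frac2{(1+\beta)^3},\qquad0<\alpha<\beta .
\]
In particular, $\alpha$ has density $(1+\alpha)^{-2}=g_0'(\alpha)$, and $\Prob(\beta\le v)=v^2/(1+v)^2$.

Fix $s$. Call a packet \emph{useful} if it is informative for $j$ and was generated after the first tick following $s$. Let $\nu$ be the number of further ticks up to the first useful delivery. By Wald's identity, $\E[T_j(s)]\le1+\E[\nu]$. If $B=0$, each of these ticks delivers the packet of rank $\alpha$. Then $\E[\nu]=1/y_0$, which proves the second claim.

Now let $B=1$ and $y>0$. After a tick, one packet remains. Let $w$ be its rank and $\iota$ the indicator that it is useful. Initially, $\iota=0$. The next tick delivers rank $\min\{w,\alpha\}$ and leaves the median of $w,\alpha,\beta$. Write $(w',\iota')$ for the new state and $\xi$ for the indicator of a useful delivery.

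\emph{A drift identity.} Let $D(v)=1+v+v^2$ and $d(v)=(1+v)/D(v)$, and define
\[
\Phi(w,\iota)=\iota\,d(w)+\int_w^\infty c(v)d'(v)\,dv .
\]
With $y=\int cg'$, we claim that
\begin{equation}\label{eq:drift}
\E[\xi+\Phi(w',\iota')\mid w,\iota]=\Phi(w,\iota)+y .
\end{equation}
For fixed $w$, both sides are linear in the pair $(\iota,c)$, and $c$ is a step function. So it suffices to check two kinds of pairs.

First, take $\iota=1$ and $c=0$. The left side is
\[
\Prob(\alpha>w)+d(w)\Prob(\alpha<w<\beta)=\frac1{1+w}+\frac{w\,d(w)}{(1+w)^2},
\]
which equals $d(w)$, as required.

Second, take $c=\one_{[0,v]}$ and $\iota=\one\{w\le v\}$. Then $y=g(v)$, and $\Phi$ equals $d(v)$ if the remaining rank is at most $v$ and $0$ otherwise. If $w\le v$, the left side is $1+d(v)v/(1+v)=d(v)+g(v)$. If $w>v$, it is $v/(1+v)+d(v)v^2/(1+v)^2=g(v)$. This proves \eqref{eq:drift}.

Since $\Phi$ is bounded, optional stopping shows that $\E[\nu]<\infty$. As $d'\le0$, it also gives
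\begin{equation}\label{eq:stop}
y\,\E[\nu]\le1+\E[\iota_\nu d(w_\nu)]+\int_0^\infty c\,|d'| .
\end{equation}

\emph{The error terms.} Put $q=\int_0^\infty c/D$. We have $|d'(v)|=v(v+2)/D(v)^2\le\frac65/D(v)$. So the last term of \eqref{eq:stop} is at most $\frac65q$.

For the middle term, we bound $\E[\xi\iota'd(w')\mid w,\iota]$. The event $\beta<w$ contributes
\[
\int_0^w\!c(\alpha)\!\int_\alpha^w\!\frac{2c(\beta)\,d\beta}{(1+\beta)^2D(\beta)}\,d\alpha\le2q\int_0^w\!\frac{c(\alpha)\,d\alpha}{(1+\alpha)^2}.
\]
The events $\alpha<w<\beta$ and $w<\alpha$ together contribute
\[
\iota\int_0^w\!\frac{c(\alpha)\,d\alpha}{(1+w)D(w)}+\iota\int_w^\infty\!\frac{c(\alpha)\,d\alpha}{(1+\alpha)D(\alpha)}\le\frac{q\,\iota}{1+w}.
\]
On the other hand,
\[
\E[\xi\mid w,\iota]=\int_0^w\frac{c(\alpha)\,d\alpha}{(1+\alpha)^2}+\frac\iota{1+w}.
\]
Thus $\E[\xi\iota'd(w')\mid w,\iota]\le2q\,\E[\xi\mid w,\iota]$. Summing over the ticks up to $\nu$ gives $\E[\iota_\nu d(w_\nu)]\le2q$. Hence $y\,\E[\nu]\le1+\frac{16}5q$.

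Finally, $g'(v)=(1+2v)/D(v)^2$, so $1/D(v)\le(1+v/2)g'(v)$. Also $1/D(v)\le(v+\frac12)^{-2}$. Use the first bound below $V=\sqrt{2/y}-\frac12$ and the second above it; here $V>0$ because $y\le1$. This gives
\[
q\le y\Big(1+\frac V2\Big)+\frac1{V+1/2}=\frac{3y}4+\sqrt{2y}.
\]
Substituting into $\E[T_j(s)]\le1+\E[\nu]$ and using \eqref{eq:forward} proves \eqref{eq:age}. \hfill$\square$

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

If $x=0$, take $z=0$. Otherwise, for $s\in(0,1]$, define
\[
Y_i(s)=\min\{\lambda_i,x_i/s\},\qquad m(s)=\frac1{\sum_iY_i(s)},
\]
and set
\[
I=\int_0^1m(s)\,ds,\qquad z_i=\frac1{2I^2}\int_0^1m(s)^2Y_i(s)\,ds .
\]
If $\underline\Delta_j(x)<\infty$, the Cauchy--Schwarz inequality gives
\[
I^2\le\underline\Delta_j(x)\int_0^1m^2\sum_ic_{ij}Y_i=2I^2\,\underline\Delta_j(x)\sum_ic_{ij}z_i .
\]
This proves \eqref{eq:cs}. To prove \eqref{eq:feas}, fix $S$ and let $\Lambda=\lambda(S)$.

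\emph{Case $\Lambda\le1$.} The function $m$ is nondecreasing, and $m(s)/s$ is nonincreasing. Let $\bar m=m/(2I)$. Then $\bar m(s)-s$ has integral zero, and it is nonnegative before some point $s_0$ and nonpositive after it. Since $\bar m(s)+s$ is nondecreasing,
\[
\int_0^1(\bar m^2-s^2)\,ds\le(\bar m(s_0)+s_0)\int_0^1(\bar m-s)\,ds=0 .
\]
Thus $\int m^2\le\frac43I^2$. As $\sum_{i\in S}Y_i\le\Lambda$, we get $z(S)\le\frac23\Lambda$. This is at most $g(\Lambda)$ when $\Lambda\le1$.

\emph{Case $\Lambda>1$.} Let $u=1/\Lambda$ and
\[
P(s)=s\sum_{i\in S}Y_i(s),\qquad Q(s)=s\sum_{i\notin S}Y_i(s).
\]
Both functions are nondecreasing, $P(s)\le\Lambda s$, and $P+Q\le1$. Let $A=\int_0^1sP/(P+Q)^2\,ds$, so that $z(S)=A/(2I^2)$. We may assume that $A>0$. From $A(2I-A)\le I^2$, we obtain
\begin{equation}\label{eq:psi}
\frac1{z(S)}\ge2(2I-A)=2\int_0^1s\,\psi(P(s),Q(s))\,ds,
\end{equation}
where $\psi(P,Q)=(P+2Q)/(P+Q)^2$. Direct differentiation shows that $\psi$ is nonincreasing in each argument.

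Put $b=Q(u)$. For $s\le u$, we have $Q\le b$ and $P\le\min\{\Lambda s,1-b\}$. For $s\ge u$, we have $\psi\ge\psi(1-Q,Q)=1+Q\ge1+b$. Hence $\psi\ge\psi(\Lambda s,b)$ for $s\le u(1-b)$, and $\psi\ge1+b$ for all larger $s$. Moreover,
\begin{align*}
\int_0^{u(1-b)}s\,\psi(\Lambda s,b)\,ds&=u^2\int_0^{1-b}\Big(1-\frac{b^2}{(t+b)^2}\Big)dt\\
&=u^2(1-b)^2 .
\end{align*}
Therefore \eqref{eq:psi} gives
\begin{align*}
\frac1{z(S)}&\ge2u^2(1-b)^2+(1+b)\big(1-u^2(1-b)^2\big)\\
&=1+b+u^2(1-b)^3 .
\end{align*}

Since $1/g(\Lambda)=1+u^2/(1+u)$, it remains to show that
\[
b+u^2(1-b)^3\ge\frac{u^2}{1+u}\qquad\text{for }b\in[0,1].
\]
If $u^2\le1/3$, the left side is nondecreasing in $b$, so it is at least $u^2$. If $u^2\ge1/3$, its minimum over $b$ is $1-2/(3\sqrt3\,u)$. This is concave in $u$, and $u^2/(1+u)$ is convex, so it suffices to check the endpoints. At $u=1/\sqrt3$, we have $1/3\ge1/(3+\sqrt3)$. At $u=1$, we have $1-2/(3\sqrt3)>1/2$. \hfill$\square$

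\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $k=\lceil44/\epsilon\rceil$. Take integers $L$, $h$ and $n$ with
\begin{equation}\label{eq:params}
L\ge k,\qquad h\ge k^8,\qquad n\ge2k^7\ln h,
\end{equation}
and set $F=kh^k$ and $\eta=4/(Lh)$. We construct a system in which
\begin{align}
\Delta_\infty^*&\le\tfrac12(k+18)LM,\label{eq:good}\\
\Delta_B^*&\ge(k-4)LM\quad\text{whenever }B+1\le Lh/k^6 .\label{eq:bad}
\end{align}
The ratio of these bounds is at least $2-44/k\ge2-\epsilon$.

\emph{Step 1: The partition system \cite{lund,feige}.} We claim that an $n$-element set has $F$ partitions, each into $k$ labeled and possibly empty parts, with the following property. For every $r\ge0$, any $r$ parts from distinct partitions leave uncovered a fraction of the set of at least
\begin{equation}\label{eq:cover}
(1-1/k)^r-k^{-2}.
\end{equation}
For $r>k^2$, this is trivial, because $e^{-k}\le k^{-2}$. For $r\le k^2$, assign each element to a uniformly random part, independently for all elements and partitions. By Hoeffding's inequality, a given choice of parts violates \eqref{eq:cover} with probability at most $e^{-2n/k^4}$. There are fewer than $(kF)^{2k^2}\le h^{4k^3}$ choices. By \eqref{eq:params}, the union bound is less than one, which proves the claim.

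\emph{Step 2: The system.} There are $L$ groups of $n$ processes, so $M=Ln$. Each group carries a copy of the partition system. For each part of each partition of each group, there is one sensor of rate $\eta$ whose packets are informative for exactly the processes in that part. The $k$ sensors of one partition of one group form a \emph{family}. Thus
\[
N=Lk^2h^k,\qquad\lambda_C=4k^2h^{k-1}.
\]

\emph{Step 3: An unlimited buffer.} Round $r=1,2,\dots$ belongs to group $r\bmod L$. Its \emph{window} runs from tick $rk$ to tick $rk+L$, and all packets of that group arriving in the window are stored. The round \emph{succeeds} if, for some family of the group, all $k$ sensors have generated a packet in the window. In that case, one packet from each of them is delivered at ticks $rk+L+1,\dots,rk+L+k$. This refreshes the whole group. Different rounds use different delivery ticks, and the windows of one group are disjoint.

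By Chebyshev's inequality, a window is shorter than $L/2$ with probability at most $4/L$. In a longer window, each sensor generates a packet with probability at least $1-e^{-2/h}\ge1/h$, independently of the others. So the rounds of a group fail independently, each with probability
\[
p\le\frac4L+(1-h^{-k})^F\le\frac4L+e^{-k}\le\frac5k .
\]
In particular, $p/(1-p)\le6/k$.

Fix a process $j$ and a time $s$. Let $W(s)$ be the number of ticks from $s$ until the next window of its group opens. The tick count modulo $kL$ converges to the uniform distribution, so $\E[W(s)]\to(kL+1)/2$. Each failed round adds $kL$ ticks. By Wald's identity,
\[
\E[T_j(s)]\le\E[W(s)]+L+k+kL\frac p{1-p}.
\]
As $s\to\infty$, the right side tends to a limit of at most $kL/2+9L$. Now \eqref{eq:forward} gives \eqref{eq:good}.

\emph{Step 4: A bounded buffer.} Fix a causal policy with $B+1\le Lh/k^6$. Let $\theta=k^2L$, and fix a time $t>\theta$. Call an arrival \emph{matched} if, just before it arrives, a packet of the same family is in the system or has been delivered during the preceding $\theta$ time units.

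At any instant, the number of such families is at most $B+1$ plus the number of ticks in the preceding $\theta$ time units. The set of these families is determined by the past, and each family generates packets at rate $k\eta$. Since $\theta\le Lh/k^6$ by \eqref{eq:params}, the expected number of matched arrivals in $[t-\theta,t]$ is at most
\begin{equation}\label{eq:matched}
\theta k\eta\,(B+1+\theta)\le\frac{4k^3}h\cdot\frac{2Lh}{k^6}\le\frac L{k^2}.
\end{equation}

For $a\le\theta$, consider the packets that are both generated and delivered in $[t-a,t]$. Let $X_\ell$ be the number of them that belong to group $\ell$. Each uses a tick, so $\E[\sum_\ell X_\ell]\le a$. A process contained in none of them has $\Delta_j(t)>a$.

If two of these packets belong to the same family, the later arrival is matched. Indeed, at that moment the earlier packet is either still in the system or has been delivered since time $t-a$. Hence, in a group with no matched arrival in $[t-\theta,t]$, the $X_\ell$ packets come from distinct partitions, and \eqref{eq:cover} applies. By \eqref{eq:matched}, the expected fraction of the other groups is at most $k^{-2}$. Jensen's inequality now gives
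\begin{align*}
\frac1M\sum_j\Prob(\Delta_j(t)>a)&\ge\E\Big[\frac1L\sum_\ell(1-1/k)^{X_\ell}\Big]-\frac2{k^2}\\
&\ge(1-1/k)^{a/L}-\frac2{k^2}.
\end{align*}
Integrate over $a\in[0,\theta]$, using $-\ln(1-1/k)\le1/(k-1)$:
\[
\frac1M\sum_j\E[\Delta_j(t)]\ge(k-1)(1-e^{-k})L-2L\ge(k-4)L .
\]
This holds for every $t>\theta$, which proves \eqref{eq:bad}.

\emph{Step 5: The parameters.} For (a), take $L=k$ and $h=\lfloor e^{n/(2k^7)}\rfloor$, and let $n\to\infty$. Then $M=kn$, and \eqref{eq:params} holds for large $n$. The condition in \eqref{eq:bad} is $B+1\le h/k^5$. For large $n$, it is met by all $B\le e^{M/(3k^8)}$.

For (b), take $h=k^8$ and $n=\lceil2k^7\ln h\rceil$, and let $L\to\infty$. Then $\lambda_C$ depends only on $k$, and $L=\gamma N$ with $\gamma=k^{-8k-2}$. The condition in \eqref{eq:bad} is $B+1\le k^2L$, which is met by all $B\le\gamma N$. For these $B$, \eqref{eq:bad} also gives $\Delta_B^*\ge\gamma NM$. Since $\gamma\le1/(3k^8)$, the same $\gamma$ serves for (a). \hfill$\square$

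\end{document}
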